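\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\tL}{\tilde{\mathbf{L}}}
\newcommand{\tP}{\tilde{\mathbf{P}}}
\newcommand{\tV}{\tilde{\mathbf{V}}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\title{Cluster Preservation under Uniform Edge Sampling\\ via a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

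\maketitle

\begin{abstract}
Spectral clustering becomes much cheaper if most edges are first discarded at random. A theorem of He, Drineas and Khanna says that little is lost by doing so: in a well-clustered graph, the cluster indicators stay close to the bottom $k$ eigenvectors of a uniformly sampled Laplacian. Their argument uses a truncated effective resistance, a matrix Chernoff bound and a perturbation theorem for projectors. We give a proof of under a page whose only outside ingredients are the inequalities of Markov and Weyl. A crude count of edge sequences bounds the sampling error in operator norm, and one chain of semidefinite inequalities finishes the proof. The argument also gives more. Their error bound already holds with $O(n\log n/\epsilon^2)$ sampled edges, and this number depends neither on the condition number nor on the quality of the clusters.
\end{abstract}

\section{Introduction}

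Spectral clustering splits a graph into $k$ groups by reading off the $k$ lowest eigenvectors of its Laplacian. The cost of finding these vectors grows with the number of edges, so one would like to compute them on a sparse subgraph. Sampling edges by effective resistance produces a suitable subgraph of any input \cite{SS}, but the resistances have to be estimated first.

He, Drineas and Khanna \cite{HDK} analyze the cheapest alternative, which keeps every edge with the same probability. Their guarantee involves the condition number $\kappa=\lambda_n/\lambda_{k+1}$ and the structure ratio $\Upsilon(k)=\lambda_{k+1}/\rho_G(k)$, where $\rho_G(k)$ measures the cuts around the clusters. Let the columns of $\bC$ be the normalized cluster indicators, and let those of $\tV_{n-k}$ be the top $n-k$ eigenvectors of the sampled Laplacian. Their main result \cite[Theorem 4.3]{HDK} states that
\begin{equation}\label{eq:theirbudget}
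O\Big(\frac{\kappa^2}{(1-k/\Upsilon(k))^2(1-\rho_G(k))^2}\cdot\frac{n\log n}{\epsilon^2}\Big)
\end{equation}
uniformly sampled edges give
\begin{equation}\label{eq:theirbound}
\|\tV_{n-k}\tV_{n-k}^T\bC\|_F^2\le k\Big(\frac1{\Upsilon(k)}+\frac{\epsilon}{1-\epsilon}\,\kappa\Big).
\end{equation}
Most of their work goes into showing that good clusters make the uniform distribution resemble a resistance-based one. This raises a question.

\emph{Does the analysis of uniform sampling need resistances, matrix concentration theorems, or any information about the clusters?}

It needs none of them. The term $\epsilon\kappa$ in \eqref{eq:theirbound} leaves room for an additive error of order $\epsilon\lambda_n$ in the Laplacian, and a direct count shows that uniform sampling is this accurate on every graph.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
In any unweighted graph on $n$ vertices, a uniform sample of $O(n\log n/\epsilon^2)$ edges satisfies, with high probability,
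\[
\|\tV_{n-k}\tV_{n-k}^T\bC\|_F^2\le k\Big(\frac1{\Upsilon(k)}+\epsilon\kappa\Big).
\]
\end{theorem}

The hidden constant is absolute, so this contains the theorem of \cite{HDK} and removes the first factor of \eqref{eq:theirbudget}. Both the normalized and the unnormalized Laplacian appear in \cite{HDK}. We use the unnormalized one, which is the matrix sampled there, and we measure cuts on the same scale, as the proofs there require. Section~\ref{sec:other} treats the other ways of reading the statement.

\paragraph{Technical Contributions}
The proof has two steps, given in full in Appendices~\ref{app:main} and~\ref{app:count}.

- \emph{A count in place of resistances and matrix Chernoff.} We expand a moment of the sampling error over sequences of edges. A sequence contributes only if consecutive edges touch and no edge occurs just once. Counting these sequences takes a few lines and uses nothing about the graph except its maximum degree.

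- \emph{A semidefinite inequality in place of eigenspace perturbation.} We bound the projector onto the sampled top eigenspace directly by the original Laplacian. The eigenvectors of the original graph never appear, so there are no subspaces to compare.

\section{Related Work}

\textbf{Structure Theorems.} Peng, Sun and Zanetti \cite{PSZ} introduced $\Upsilon(k)$ and showed that a large ratio places the cluster indicators near the bottom eigenspace. Macgregor and Sun \cite{MS} sharpened their result. Our second step is the Rayleigh quotient argument of these papers, with an additive error carried along.

\medskip\noindent
\textbf{Cluster-Preserving Sparsification.} Before \cite{HDK}, Sun and Zanetti \cite{SZ} showed that sampling edges according to the degrees of their endpoints preserves $\Upsilon(k)$ up to a factor $O(k)$. They control $\lambda_{k+1}$ by a matrix Chernoff bound on the top $n-k$ eigenspace, and then estimate the sampled cuts and volumes separately. Like ours, their argument tracks an eigenvalue and the cut values, and does not compare eigenvectors. We get both from a single norm bound. We also avoid the matrix Chernoff bound used in \cite{HDK,SZ}, whose standard proofs rest on the Golden--Thompson inequality or on Lieb's concavity theorem \cite{Tropp}.

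\medskip\noindent
\textbf{Concentration of Random Subgraphs.} The statement of our norm bound, Lemma~\ref{lem:count}, is not new. Up to constants it follows from the matrix concentration inequalities of Oliveira \cite{Oliveira}, who applied them to random subgraphs, and of Tropp \cite{Tropp}. Bansal, Svensson and Trevisan \cite{BST} study guarantees of this kind under the name of additive sparsification. Our proof uses the trace method of F\"uredi and Koml\'os \cite{FK}. It is closest to that of Spielman and Teng \cite[Section 6]{ST}, from whom we take the encoding of a walk by its new and repeated edges. They treat the adjacency matrix and the degrees separately, and their sampling rate has a factor $\log^2 n$. We expand the Laplacian itself over edges, which handles both parts at once, and we lose only one logarithm.

\section{Background}

Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. For an edge $e=\{u,v\}$, let $\bb_e\in\mathbb{R}^n$ have entry $1$ at $u$, entry $-1$ at $v$, and zeros elsewhere. The Laplacian $\bL=\sum_{e\in E}\bb_e\bb_e^T$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Its diagonal entries are the degrees, so
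\begin{equation}\label{eq:degrees}
2m/n\le\Delta\le\lambda_n .
\end{equation}
Fix $1\le k<n$ with $\lambda_{k+1}>0$, and put $\kappa=\lambda_n/\lambda_{k+1}\ge1$. The matrices $\bV_k$ and $\bV_{n-k}$ hold the first $k$ and the last $n-k$ vectors of an orthonormal eigenbasis. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order.

\medskip\noindent
\textbf{Clusters and the Structure Ratio.} For a partition $C_1,\dots,C_k$ of $V$, let $\bc_i=\mathbf{1}_{C_i}/\sqrt{|C_i|}$ and $\bC=[\bc_1,\dots,\bc_k]$. We say that the partition has $k$-way cut value $\rho_G(k)$ if
\begin{equation}\label{eq:cut}
\bc_i^T\bL\bc_i\le\rho_G(k)\qquad(i=1,\dots,k),
\end{equation}
and we set $\Upsilon(k)=\lambda_{k+1}/\rho_G(k)\in(0,\infty]$. The partition need not be optimal. Inequality \eqref{eq:cut} is the property of $\rho_G(k)$ from which \cite[Appendix A.1]{HDK} derives the Structure Theorem for $\bL$. Its left side equals $|E(C_i,V\setminus C_i)|/|C_i|$. In a $d$-regular graph this is $d$ times the conductance of $C_i$, and $\bL$ is $d$ times the normalized Laplacian. For an optimal partition of such a graph, $\Upsilon(k)$ is therefore exactly the ratio of \cite{PSZ}.

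\medskip\noindent
\textbf{Uniform Sampling.} As in \cite[Appendix A.7]{HDK}, a uniform sample with budget $q$ keeps each edge independently with probability $p=\min\{1,q/m\}$ and gives it weight $1/p$. The expected number of edges kept is at most $q$. If $\xi_e\in\{0,1\}$ records whether $e$ is kept, the sampled Laplacian is
\[
\tL=\frac1p\sum_{e\in E}\xi_e\,\bb_e\bb_e^T\succeq0 .
\]
We define $\tilde\lambda_i$ and $\tV_{n-k}$ from $\tL$ as above, breaking ties arbitrarily, and write $\tP=\tV_{n-k}\tV_{n-k}^T$.

\medskip\noindent
\textbf{Weyl's Inequality.} The $i$-th smallest eigenvalues of two real symmetric matrices differ by at most the operator norm of their difference \cite[Section 4.3]{HJ}. In particular, $\tilde\lambda_{k+1}\ge\lambda_{k+1}-\|\tL-\bL\|$.

\section{Results}

The benchmark for a sampled graph is the alignment that holds before any edge is removed.

\begin{theorem}[Structure Theorem \cite{MS,PSZ}]\label{thm:structure}
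A partition with $k$-way cut value $\rho_G(k)$ satisfies $\|\bV_{n-k}^T\bC\|_F^2\le k/\Upsilon(k)$.
\end{theorem}

To see this, evaluate $\lambda_{k+1}\bV_{n-k}\bV_{n-k}^T\preceq\bL$ at each $\bc_i$ and sum. We will imitate this proof, and will not need the theorem itself.

\subsection{Preserving Clusters by Uniform Sampling}

\begin{theorem}[Main result]\label{thm:main}
Let $G$ be an unweighted graph with clusters $C_1,\dots,C_k$ of $k$-way cut value $\rho_G(k)$, and let $\epsilon,\delta\in(0,1)$. Take a uniform sample with budget
\begin{equation}\label{eq:budget}
q\ge\frac{128\,n\,\lceil\log_2(n/\delta)\rceil}{\epsilon^2}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\tV_{n-k}\tV_{n-k}^T\bC\|_F^2\le k\Big(\frac1{\Upsilon(k)}+\epsilon\kappa\Big).
\end{equation}
\end{theorem}

Taking $\delta=n^{-c}$ for any constant $c>0$ gives \cite[Theorem 4.3]{HDK}. Indeed, \eqref{eq:main} implies \eqref{eq:theirbound}, and the first factor of \eqref{eq:theirbudget} is at least $1$. (The terms $1-k/\Upsilon(k)$ and $1-\rho_G(k)$ enter \cite{HDK} as positive lower bounds on two fractions, the second being the fraction of edges inside clusters, so they lie in $(0,1]$.)

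\emph{Proof idea:} If $\|\tL-\bL\|=\eta$, then Weyl's inequality gives
\[
\lambda_{k+1}\tP\preceq\tL+\eta\bI\preceq\bL+2\eta\bI .
\]
This is the inequality behind Theorem~\ref{thm:structure} with the extra term $2\eta\bI$. It therefore suffices to show that $2\eta\le\epsilon\lambda_n$, which the next lemma does. The proofs are in the appendix.

\subsection{Bounding the Sampling Error}

The only probabilistic statement we need makes no reference to clusters or eigenvalues.

\begin{lemma}\label{lem:count}
Let $G$ be any unweighted graph and let $\epsilon,\delta\in(0,1)$. A uniform sample whose budget satisfies \eqref{eq:budget} has $\|\tL-\bL\|\le\epsilon\Delta/2$ with probability at least $1-\delta$.
\end{lemma}

The larger budget of \cite{HDK} buys a better conclusion. Replacing $\epsilon$ by $\epsilon/\kappa$ shows that $O(\kappa^2n\log n/\epsilon^2)$ edges give error at most $k(1/\Upsilon(k)+\epsilon)$. They also give $\|\tL-\bL\|\le\epsilon\lambda_{k+1}$, so that $|\bx^T(\tL-\bL)\bx|\le\epsilon\,\bx^T\bL\bx$ for all $\bx$ in the column space of $\bV_{n-k}$. This recovers the eigenspace approximation of \cite[Theorem 4.8]{HDK}.

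One may also draw exactly $q<m$ distinct edges. This amounts to conditioning the binomial variable $\sum_e\xi_e$ on its most likely value $q$, an event of probability at least $1/(m+1)\ge n^{-2}$. The lemma and the theorem then hold with $\delta/n^2$ in place of $\delta$ in \eqref{eq:budget}.

\subsection{Other Normalizations}\label{sec:other}

This subsection plays no part in the proof of Theorem~\ref{thm:main}. It explains our use of \eqref{eq:cut}.

The hypothesis of \cite[Theorem 4.3]{HDK} is that $\bL$ satisfies the Structure Theorem. One could take this to mean that only the conclusion of that theorem is assumed, with $\Upsilon(k)$ defined on some other scale. The result then still holds with $O(\kappa^2n\log n/\epsilon^2)$ edges, provided that $\lambda_k$ and $\lambda_{k+1}$ have a relative gap of order $1/\kappa$.

\begin{proposition}\label{prop:gap}
In place of \eqref{eq:cut}, assume that $\|\bV_{n-k}^T\bC\|_F^2\le k/\Upsilon(k)$ for some number $\Upsilon(k)>0$, and that $\lambda_k\le(1-g/\kappa)\lambda_{k+1}$ for some $g\in(0,1]$. If $q$ is at least $4\kappa^2/g^2$ times the right side of \eqref{eq:budget}, then \eqref{eq:main} holds with probability at least $1-\delta$.
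\end{proposition}

Without a gap this reading is false. So is the version for the normalized Laplacian of an irregular graph.

\begin{proposition}\label{prop:false}
Let $\rho_G(k)$ instead denote the minimum, over partitions, of the largest conductance $|E(C_i,V\setminus C_i)|/\operatorname{vol}(C_i)$, where $\operatorname{vol}$ is the sum of the degrees. Take all eigenvalues and eigenvectors from either (a) the unnormalized or (b) the normalized Laplacian. In each case there are arbitrarily large graphs with $k\le3$, $\kappa\le2$, $\rho_G(k)\le\frac12$ and $1/\Upsilon(k)=o(1)$, and an optimal partition with $\bV_{n-k}^T\bC=0$, for which a budget $q=o(n^2)$ gives $\|\tP\bC\|_F^2\ge\frac12$ with probability at least $\frac12-o(1)$. Here $\tP$ may be any orthogonal projector of rank $n-k$ computed from the sample.
\end{proposition}

For these graphs and $\epsilon=1/20$, the budget \eqref{eq:theirbudget} is $O(n\log n)$, while the right side of \eqref{eq:theirbound} is at most $6/19+o(1)<1/2$.

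\section{Conclusion and Future Work}

The theorem of He, Drineas and Khanna follows from two elementary facts. Uniform sampling moves the Laplacian of any unweighted graph by a small multiple of its maximum degree, and the proof of the Structure Theorem tolerates such an error. The condition number enters only when this error is compared with $\lambda_{k+1}$. To bring the second term of \eqref{eq:main} below a fixed constant, our bound still asks for order $\kappa^2n\log n$ edges. We have not determined the best dependence on $\kappa$ for that task, and we have not considered graphs with widely varying edge weights.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\eta=\|\tL-\bL\|$. By Lemma~\ref{lem:count} and \eqref{eq:degrees}, we have $2\eta\le\epsilon\lambda_n$ with probability at least $1-\delta$. The matrix $\tL+\eta\bI$ is positive semidefinite. By Weyl's inequality, its eigenvalues on the columns of $\tV_{n-k}$ are at least $\lambda_{k+1}$. Hence
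\[
\lambda_{k+1}\tP\preceq\tL+\eta\bI\preceq\bL+2\eta\bI\preceq\bL+\epsilon\lambda_n\bI .
\]
Evaluating at the unit vectors $\bc_i$ and using \eqref{eq:cut},
\[
\|\tP\bC\|_F^2=\sum_{i=1}^k\bc_i^T\tP\bc_i
\le k\,\frac{\rho_G(k)+\epsilon\lambda_n}{\lambda_{k+1}}
=k\Big(\frac1{\Upsilon(k)}+\epsilon\kappa\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
If $p=1$ then $\tL=\bL$, so assume $p=q/m$. Let $r=\lceil\log_2(n/\delta)\rceil$. By \eqref{eq:degrees} and \eqref{eq:budget}, $p\Delta\ge2q/n\ge256r/\epsilon^2$. Put $\bZ=p(\tL-\bL)=\sum_e(\xi_e-p)\bb_e\bb_e^T$. With the convention $e_{2r+1}=e_1$,
\[
\mathbb{E}\Tr\bZ^{2r}=\sum_{e_1,\dots,e_{2r}\in E}\;
\mathbb{E}\Big[\prod_{t=1}^{2r}(\xi_{e_t}-p)\Big]\;\prod_{t=1}^{2r}\bb_{e_t}^T\bb_{e_{t+1}} .
\]
The last product is at most $2^{2r}$ in absolute value, and it vanishes unless consecutive edges share a vertex. By independence, the expectation vanishes if some edge occurs exactly once. Otherwise the sequence has $j\le r$ distinct edges, and the expectation is at most $p^j$ in absolute value, because $\mathbb{E}|\xi_e-p|^s\le\mathbb{E}(\xi_e-p)^2\le p$ for $s\ge2$.

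To specify a contributing sequence with $j$ distinct edges, choose the $j$ positions at which an edge occurs for the first time, and then fill in the sequence from left to right.
\begin{itemize}
\item The first edge has $m\le n\cdot2\Delta$ choices.
\item Each later new edge touches its predecessor, so it has at most $2\Delta$ choices.
\item Each of the other $2r-j$ positions repeats an earlier edge, so it has at most $r$ choices.
\end{itemize}
Since $j\le r\le2p\Delta$ and the binomial coefficients sum to at most $2^{2r}$,
\[
\mathbb{E}\Tr\bZ^{2r}\le2^{2r}\,n\sum_{j=1}^r\binom{2r}{j}(2p\Delta)^j\,r^{2r-j}
\le2^{4r}\,n\,(2p\Delta)^r r^r=n\,(32\,p\Delta r)^r .
\]
Finally $\|\bZ\|^{2r}\le\Tr\bZ^{2r}$, so Markov's inequality gives
\[
\mathbb{P}\Big\{\|\bZ\|>\frac{\epsilon p\Delta}{2}\Big\}
\le n\Big(\frac{128\,r}{\epsilon^2p\Delta}\Big)^r\le n\,2^{-r}\le\delta .\qedhere
\]
\end{proof}

The proof of the main theorem is now complete. The remaining two proofs concern only Section~\ref{sec:other}.

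\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Apply Lemma~\ref{lem:count} with $g\epsilon/(2\kappa)$ in place of $\epsilon$. With probability at least $1-\delta$,
\[
\eta:=\|\tL-\bL\|\le\frac{g\epsilon\lambda_{k+1}}{4}\le\frac{\epsilon\kappa}{4}(\lambda_{k+1}-\lambda_k).
\]
We now follow the argument of Davis and Kahan \cite{DK}. Let $\bX=\tV_{n-k}^T\bV_k$, and let $\tilde\bLambda$ and $\bLambda$ be the diagonal matrices of the eigenvalues belonging to $\tV_{n-k}$ and $\bV_k$. Then $\tilde\bLambda\bX-\bX\bLambda=\tV_{n-k}^T(\tL-\bL)\bV_k$, and taking norms gives $(\tilde\lambda_{k+1}-\lambda_k)\|\bX\|\le\eta$. By Weyl's inequality and $\|\bX\|\le1$, we get $(\lambda_{k+1}-\lambda_k)\|\bX\|\le2\eta$, so $\|\bX\|\le\epsilon\kappa/2$.

Splitting $\bc_i$ along $\bV_k$ and $\bV_{n-k}$ shows that $\|\tV_{n-k}^T\bc_i\|-\|\bV_{n-k}^T\bc_i\|\le\|\bX\|$. Both norms on the left are at most $1$, so $\|\tV_{n-k}^T\bc_i\|^2\le\|\bV_{n-k}^T\bc_i\|^2+\epsilon\kappa$. Summing over $i$ gives \eqref{eq:main}.
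\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
In each case we give two isomorphic graphs $G,G'$ on the same vertices, with $\Theta(n^2)$ edges, whose edge sets differ in four pairs. Their indicator matrices $\bC,\bC'$ will have column spaces $U\oplus\mathbb{R}\bs$ and $U\oplus\mathbb{R}\bs'$, where $\dim U=k-1$ and $U,\bs,\bs'$ are mutually orthogonal.

Such a pair suffices. Use the same coins for the common edges. The two samples then coincide with probability at least $1-4p=1-o(1)$, and in that event they yield the same $\tP$. If $\bPi$ is the projector onto $U\oplus\mathbb{R}\bs\oplus\mathbb{R}\bs'$, then
\[
\|\tP\bC\|_F^2+\|\tP\bC'\|_F^2\ge\Tr(\tP\bPi)\ge\Tr\bPi-\Tr(\bI-\tP)=1 .
\]
So for one of the two graphs the error is at least $\frac12$ with probability at least $\frac12-o(1)$.

(a) Let $n\ge8$ be a multiple of $4$ and let $k=2$. Let $G$ and $G'$ be the complements of the cycles
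\[
(1,2,\dots,n)\qquad\text{and}\qquad(\tfrac n2,\tfrac n2-1,\dots,1,\tfrac n2+1,\dots,n).
\]
The clusters are the two colour classes of the respective cycle. Let $U$ be the constant vectors and let $\bs,\bs'$ be the $\pm1$ colourings. These agree on exactly half of the vertices, so they are orthogonal. The nonzero Laplacian eigenvalues of $G$ are $n-2+2\cos(2\pi j/n)$ for $0<j<n$. They lie in $[n-4,n]$, and the smallest, $\lambda_2=n-4$, is simple with eigenvector $\bs$. Hence $\bV_{n-2}^T\bC=0$ and $\kappa\le2$. The graph is $(n-3)$-regular, and both classes have conductance $(n-4)/(2(n-3))<\frac12$. This is optimal, because the smaller side $S$ of any cut has at least $\lambda_2|S|(n-|S|)/n\ge\lambda_2|S|/2$ outgoing edges. Thus $\Upsilon(2)\ge2(n-4)$.

(b) Let $k=3$. Let $G$ and $G'$ consist of a clique on $n-4$ vertices together with a perfect matching on the other four, the two matchings being different. The clusters are the connected components. Let $U$ be spanned by the indicators of the clique and of its complement, and let $\bs=(1,1,-1,-1)$ and $\bs'=(1,-1,1,-1)$ be supported on the four matched vertices. Every component is regular, so the cluster indicators span the kernel of the normalized Laplacian, whose other eigenvalues lie in $[1,2]$. Hence $\bV_{n-3}^T\bC=0$, $\kappa\le2$ and $\rho_G(3)=1/\Upsilon(3)=0$.
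\end{proof}

\end{document}
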